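# Minimax rates for a log-concave counterfactual density under Wasserstein nuisance error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a log-concave counterfactual density can be estimated from $n$ observations and two independently fitted nuisance estimates. The propensity score is known up to $L_2$ error $\varepsilon\le1/4$, and the conditional outcome distribution up to root mean squared Wasserstein error $\delta\in[n^{-3/5},1]$. These are the errors that Ham, Westling and Doss control to obtain consistency. Under strict positivity, bounded conditional densities and a fixed exponential tail bound, we show that the minimax rate is
$$n^{-2/5}+\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/2}\}\ \text{ in }L_1,\qquad n^{-2/5}+\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/4}\}\ \text{ in Hellinger distance}.$$
Neither rate is a function of the product $\varepsilon\delta$. Each is attained by an estimator that does not use $\varepsilon$ or $\delta$. We also give an example in which the log-concave projection of the isotonized one-step estimator has Hellinger risk at least of order $(\varepsilon+n^{-1/2})^{1/2}\delta^{1/4}$. That estimator can therefore miss the minimax rate by a power of $n$, even in a randomized trial.

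## 1 Introduction

Doubly robust estimators of a counterfactual mean are consistent when either of two nuisance estimators is consistent. Their bias is also bounded by the product of the two nuisance errors, so two slowly converging fits can be combined into a rapidly converging estimator. It is natural to ask whether both properties extend from the mean to the whole counterfactual density.

Ham, Westling and Doss (2024), henceforth HWD, established the first property for a log-concave density. They isotonize a one-step estimator of the cumulative distribution function (CDF) and project it onto the log-concave class. Their global consistency theorem measures the error of the conditional CDF in Wasserstein distance. This choice accommodates forests and nearest neighbor methods, whose conditional distribution estimates are discrete (see Dombry, Modeste and Pic, 2023). The theorem gives no rate. HWD obtain a rate at an interior point under a product condition, but that condition controls the conditional CDF in a much stronger Lipschitz sense.

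In this paper, we determine the best global rates that can be deduced from an $L_2$ propensity error $\varepsilon\le 1/4$ and a conditional Wasserstein error $\delta\in[n^{-3/5},1]$. We assume strict positivity, bounded conditional densities and an exponential tail bound. The rates are
$$r_L:=n^{-2/5}+\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/2}\},\qquad r_H:=n^{-2/5}+\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/4}\}\tag{1}$$
in $L_1$ and Hellinger distance, respectively. The upper and lower bounds match up to constants.

Suppose, for example, that $\varepsilon=\delta=n^{-\alpha}$. A product rule would give the non-causal rate $n^{-2/5}$ once $\alpha\ge1/5$. The true thresholds are $8/25$ in $L_1$ and $2/5$ in Hellinger distance. In Hellinger distance, no estimator has a worst-case rate faster than that of the better nuisance estimate.

Our upper bounds rest on a counting lemma for the difference of two log-concave densities. It controls both sampling error and nuisance bias, without entropy calculations. We also trim the fitted conditional distribution where it places too much mass. Our example shows how an untrimmed one-step correction can erase part of the support.

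Several authors have studied optimality when only nuisance error bounds are available. Balakrishnan, Kennedy and Wasserman (2023) introduced this structure-agnostic framework. Jin and Syrgkanis (2025) proved that the product rate is optimal for the average treatment effect and related functionals, with an additional squared term for some other targets. In both cases first-order debiasing is optimal. Gu, Yin, Cai and Fan (2026) studied scalar targets in a model that separates a learner's approximation and stochastic errors. For counterfactual distributions, Kennedy, Balakrishnan and Wasserman (2023) treated finite-dimensional projections. Luedtke and Fukumizu (2025) obtained global bounds with a product remainder under a mixed Lipschitz condition, and lower bounds inherited from the problem without confounding.

Without confounding, the Hellinger rate $n^{-2/5}$ is due to Doss and Wellner (2016) and Kim and Samworth (2016). The closest tools for our problem are two comparison inequalities. Meckes and Meckes (2014) bound the $L_1$ distance between standardized log-concave densities by a multiple of the square root of their Wasserstein distance. Barber and Samworth (2021) prove that log-concave projection is locally Hölder from Wasserstein to Hellinger distance, with sharp exponent $1/4$. These convert a Wasserstein bias $\varepsilon\delta$ into $(\varepsilon\delta)^{1/2}$ and $(\varepsilon\delta)^{1/4}$. The nuisance terms in (1) gain factors of $\varepsilon^{1/4}$ and $\varepsilon^{1/2}$ over these bounds.

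Section 2 defines the model and Section 3 the estimators. Section 4 gives the upper bounds. Section 5 gives the lower bounds, including bounds at a point, and the example. Proofs are in the supplementary material.

## 2 Causal setup

### 2.1 Notation

The data are $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. We consider treatment level 1 and omit it from the notation. Let $\pi(x)=P(A=1\mid X=x)$. Let $\phi(\cdot|x)$ and $\eta(\cdot|x)$ be the CDF and density of $Y$ given $A=1$ and $X=x$.

We write $\mathbb P_n$ for the empirical measure, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(\mathbb P_n)$. For CDFs $F,G$ and densities $q,r$, set
$$d_1(F,G)=\int|F-G|,\qquad \|q-r\|_1=\int|q-r|,\qquad H^2(q,r)=\int(\sqrt q-\sqrt r)^2 .$$
A power of two is a number $2^j$ with $j\in\mathbb Z$. A dyadic interval has the form $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$. We fix $K\ge4$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$.

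### 2.2 Causal parameter and statistical model

Under consistency, no unmeasured confounding and positivity, the potential outcome $Y^1$ has density $p(s)=\mathbb E\,\eta(s|X)$. Let $\mathcal F$ be the class of upper semicontinuous log-concave densities bounded by $Ke^{-|s|/K}$.

We are given estimates $\hat\pi$ and $\hat\phi$, where each $\hat\phi(\cdot|x)$ is a CDF, possibly discrete. We treat them as fixed, which amounts to conditioning on an independent training sample. The model $\mathcal M(\varepsilon,\delta)$ consists of the triples $(P,\hat\pi,\hat\phi)$ satisfying the following.

**Assumption M.**

- **(M1)** Positivity: $\pi$ and $\hat\pi$ take values in $[1/K,1-1/K]$.
- **(M2)** Bounded conditional density: $\eta\le K$.
- **(M3)** Log-concavity: $p\in\mathcal F$.
- **(M4)** Nuisance errors: $\|\hat\pi-\pi\|\le\varepsilon$ and $\|d_1(\hat\phi(\cdot|X),\phi(\cdot|X))\|\le\delta$.

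Condition (M4) quantifies condition (E1) of HWD, with errors measured from the truth. Condition (M2) is their Lipschitz condition (E5), applied to the true CDF with a Lipschitz constant that does not depend on $x$. Every log-concave density satisfies the tail bound in (M3) for some $K$. The conditional densities need not be smooth or log-concave.

An estimator is a measurable function of the data, $\hat\pi$ and $\hat\phi$. Suprema over $\mathcal M(\varepsilon,\delta)$ range over the nuisance estimates as well as over $P$.

## 3 Estimation

### 3.1 Trimmed one-step estimator

We first estimate local averages of $p$. For a dyadic interval $I$ of length $\ell$, let $h_I$ be the symmetric triangular function with base $I$ and height one. Define
$$c_I=\int h_Ip,\qquad m_I(x)=\int h_I\,d\phi(\cdot|x),\qquad \hat m_I(x)=\int h_I\,d\hat\phi(\cdot|x).$$
For a power of two $\theta$, which serves as a trial upper bound for $p$ on $I$, let
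$$\tilde m_{I,\theta}=\min\{(\hat m_I-\tau)_+,\,K\ell\},$$
where $\tau\ge0$ is the smallest value for which $\mathbb P_n\tilde m_{I,\theta}\le\theta\ell$. The trimmed one-step estimator of $c_I$ is
$$S_{I,\theta}=\mathbb P_n\left[\frac{A}{\hat\pi(X)}\{h_I(Y)-\tilde m_{I,\theta}(X)\}+\tilde m_{I,\theta}(X)\right].\tag{2}$$
Adjusting the regression inside a doubly robust estimator is a familiar way to reduce variance (Cao, Tsiatis and Davidian, 2009). Here it also limits the bias where $p$ is small.

### 3.2 Cells of a pair of densities

For $q,r\in\mathcal F$, put $\Delta=q-r$ and $f=\max(q,r)$. Call a dyadic interval $I$ *regular* if $\Delta$ has a constant nonzero sign on $I$ and
$$\sup_I|\Delta|\le2\inf_I|\Delta|,\qquad \sup_If\le2\inf_If.$$
The *cells* of the pair are its maximal regular intervals. Since $\Delta$ is integrable, every regular interval lies in a cell. The cells are disjoint and, by continuity, cover $\{q\ne r\}$ except for at most four points.

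A cell $I$ has *type* $(\theta,\rho,\ell)$ if its length is $\ell$, and $\theta,\rho$ are the powers of two with $\sup_If\in(\theta/2,\theta]$ and $\sup_I|\Delta|\in(\theta\rho/2,\theta\rho]$. Then $\theta<2K$, $\rho\le1$, and on $I$,
$$\theta/4<f\le\theta,\qquad \theta\rho/4<|\Delta|\le\theta\rho,\qquad |s|\le\Lambda_\theta:=K\log(4K/\theta).\tag{3}$$

### 3.3 Log-concave counterfactual density estimators

We select a density by pairwise comparisons, as in Birgé (1983) and Devroye and Lugosi (2001), but make a separate comparison on each cell.

- **(S1)** Clip $S_{I,\theta}$ to $[0,\theta\ell]$ and round it down to a multiple of $1/n$. Call the result $\hat c_{I,\theta}$.
- **(S2)** For a cell $I$ of $(q,r)$ with type $(\theta,\rho,\ell)$, say that $q$ *loses* $I$ if $|\hat c_{I,\theta}-\int h_Ir|\le|\hat c_{I,\theta}-\int h_Iq|$. Let $\mathcal L(q,r)$ be the union of the cells that $q$ loses.
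- **(S3)** Set
$$D_L(q)=\sup_{r\in\mathcal F}\int_{\mathcal L(q,r)}|q-r|,\qquad D_H(q)=\sup_{r\in\mathcal F}\int_{\mathcal L(q,r)}(\sqrt q-\sqrt r)^2.$$
- **(S4)** Let $\tilde p_L$ and $\tilde p_H$ minimize $D_L$ and $D_H$ over $\mathcal F$, to within $1/n$.

We have $\hat c_{I,\theta}=0$ when $\theta\ell<1/n$. By (3), the criteria therefore depend on finitely many statistics, each with finitely many values, so the selections can be made measurable. The estimators serve to establish attainability, and we do not give an efficient algorithm for them.

## 4 Rates of convergence

The estimators use $K$, but not $\varepsilon$, $\delta$ or the distribution of $X$.

**Theorem 1.** *For all $n\ge1$, all $\varepsilon,\delta\ge0$ and every triple in $\mathcal M(\varepsilon,\delta)$,*
$$\mathbb E\|\tilde p_L-p\|_1\lesssim r_L,\qquad \{\mathbb EH^2(\tilde p_H,p)\}^{1/2}\lesssim r_H.$$

Both estimators are thus consistent if one nuisance error tends to zero and the other stays bounded. If $\varepsilon\lesssim n^{-2/5}$, they attain the non-causal rate for every $\hat\phi$. The first bound also holds for the weighted loss $\int e^{\lambda|s|}|\tilde p_L-p|$ considered by HWD, provided $0\le\lambda\le1/(9K)$ and the same weight is used in $D_L$.

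The main tool is the following deterministic fact.

**Lemma 1.** *A pair $q,r\in\mathcal F$ has at most $C\rho^{-1/2}$ cells of type $(\theta,\rho,\ell)$, where $C$ is an absolute constant.*

The bound depends on neither the height $\theta$ nor the length $\ell$, so it applies equally near the mode, at a steep edge and in a tail. Its proof is a counting version of the Landau–Kolmogorov interpolation between a function and its second derivative.

## 5 Lower bounds

### 5.1 Global lower bounds

We now show that Theorem 1 cannot be improved.

**Theorem 2.** *Let $0\le\varepsilon\le1/4$ and $n^{-3/5}\le\delta\le1$. Then*
$$\inf_{\hat p}\sup_{\mathcal M(\varepsilon,\delta)}\mathbb E\|\hat p-p\|_1\asymp r_L,\qquad \inf_{\hat p}\sup_{\mathcal M(\varepsilon,\delta)}\mathbb EH(\hat p,p)\asymp r_H,$$
*where the infima are over all density estimators. The lower bounds hold even if $\varepsilon$, $\delta$ and the distribution of $X$ are known.*

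The range of $\delta$ includes the parametric rate $n^{-1/2}$ and all slower rates. Some restriction is needed, because an extremely accurate $\hat\phi$ would itself reveal more about $p$ than $n$ outcomes do.

If $\varepsilon=n^{-\alpha}$ and $\delta=n^{-\beta}$, with $\alpha>0$ and $0\le\beta\le3/5$, Theorem 2 gives the following.

| Loss | The rate $n^{-2/5}$ is attainable exactly when | Rate at $\alpha=\beta=1/4$ |
|---|---|---|
| $L_1$ | $\alpha\ge2/5$ or $15\alpha+10\beta\ge8$ | $n^{-5/16}$ |
| Hellinger | $\alpha\ge2/5$ or $15\alpha+5\beta\ge8$ | $n^{-1/4}$ |

The two losses have different least favorable distributions. In $L_1$, weak confounding hides about $\varepsilon^{-1/2}$ oscillations on a short, sharply curved edge of the density. In Hellinger distance, strong confounding affects a subpopulation of probability $\varepsilon^2$ that accounts for the far tail.

The second obstruction is not peculiar to Wasserstein distance. The proof shows that the Hellinger risk remains $\gtrsim\min\{\varepsilon,\delta\}$ even if $\hat\phi$ must have a density $\hat\eta$ with $\|\sup_s|\hat\eta(s|X)-\eta(s|X)|\|\le\delta$.

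### 5.2 Lower bounds at a point

The same construction bears on the pointwise theory of HWD. Put $s_0=\log2+1/8$. Let $\mathcal M_0(\varepsilon,\delta)$ be the part of $\mathcal M(\varepsilon,\delta)$ in which, on $(s_0-1/8,s_0+1/8)$, the density $p$ is twice continuously differentiable, $p\ge1/8$ and $-10\le p''\le-2$. These densities satisfy HWD's regularity Assumption R with $k=2$.

**Proposition 1.** *For all $n$, $0<\varepsilon\le1/4$ and $0<\delta\le1$, the minimax mean absolute error for $p(s_0)$ over $\mathcal M_0(\varepsilon,\delta)$ is $\gtrsim\min\{\varepsilon,(\varepsilon\delta)^{1/2}\}$. If $\hat\phi$ must also have a density with $\sup|\hat\eta-\eta|\le\delta$, it is $\gtrsim\varepsilon\delta$.*

By the second bound, the order $n^{-2/5}$ in HWD's product condition (E6) is necessary for a uniform $n^{-2/5}$ rate. By the first, the same product condition would not suffice if it were stated in Wasserstein distance.

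### 5.3 The projected one-step estimator

Let $\hat p_{\rm HWD}$ be the estimator of HWD with their recommended grid, which is equally spaced with $n$ steps across the range of the treated outcomes. It starts from
$$\hat F(s)=\mathbb P_n\left[\frac A{\hat\pi(X)}\{1(Y\le s)-\hat\phi(s|X)\}+\hat\phi(s|X)\right].$$
This function is clipped to $[0,1]$, isotonized on the grid and set to one at the last grid point. The estimator is the maximum likelihood log-concave projection of the resulting discrete distribution.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$, $0\le\varepsilon\le1/4$ and $0<\delta\le1$, some triple in $\mathcal M(\varepsilon,\delta)$ has $\pi\equiv1/2$, $Y$ uniform on $[0,1]$ and independent of $(X,A)$, and*
$$P\left\{H^2(\hat p_{\rm HWD},p)\ge\frac{(\varepsilon+n^{-1/2})\,\delta^{1/2}}{200}\right\}\ge\frac14 .$$

For $\varepsilon=n^{-\alpha}$ and $\delta=n^{-\beta}$ with any $\alpha>0$ and $0\le\beta<3/5$, the resulting Hellinger risk exceeds $r_H$ by a power of $n$. With a known propensity score and one fixed misspecified $\hat\phi$, the risk is at least of order $n^{-1/4}$, while $\tilde p_H$ attains $n^{-2/5}$.

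The loss occurs at the boundary of the support, so Theorem 3 is compatible with HWD's consistency and interior limit theorems. We do not determine whether $\hat p_{\rm HWD}$ attains $r_L$.

---

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 1

The argument does not use the normalization or tail bound of $q$ and $r$. We may therefore rescale both axes so that $\theta=\ell=1$.

Each cell of the given type has a dyadic parent of length 2, which is not regular. Distinct parents are disjoint, and each contains at most two such cells. It suffices to count the parents.

Cut the line at a mode of $q$, at the endpoints of the intervals $\{q>t\}$ for $t\in\{0,1/8,1/4,1/2,1\}$, and at the corresponding points for $r$. There are boundedly many cuts, so we may discard the parents that contain one. Fix a remaining open interval $S$ that contains a parent.

On $S$, both $q$ and $r$ are monotone and at most one. Moreover, $f$ takes its values in just one of $(1/4,1/2]$ and $(1/2,1]$. A parent $J\subset S$ must therefore fail the regularity conditions on $\Delta$, which gives
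$$\sup_J\Delta-\inf_J\Delta\ge\tfrac12\sup_J|\Delta|>\rho/4.\tag{4}$$
The total variation of $\Delta$ on $S$ is at most 2. Hence, if $\rho\ge1/4$, there are at most 32 parents in $S$.

Suppose that $\rho\le1/8$. By (3), $q$ and $r$ exceed $1/8$ on a cell, and hence throughout $S$. Thus $\log q$ is concave and monotone on $S$, with oscillation less than 3. We use right derivatives. The set where $|(\log q)'|>\sqrt\rho$ is an interval at one end of $S$, of length at most $3/\sqrt\rho$. The same holds for $r$. Remove these two intervals, which meet $O(\rho^{-1/2})$ parents, and call the remaining interval $S'$.

On $S'$, the derivative $q'=q(\log q)'$ is a product of two monotone functions of constant sign, bounded in absolute value by $1$ and $\sqrt\rho$. Its total variation is at most $2\sqrt\rho$. Hence $\Delta'$ has total variation at most $4\sqrt\rho$ on $S'$.

Order the parents contained in $S'$ and group them into consecutive blocks of 18. The cells in the first and last parents of a block are at least 32 apart, and $|\Delta|\le\rho$ on both. The average of $\Delta'$ between points of these two cells is therefore at most $\rho/16$ in absolute value. By (4), however, $|\Delta'|>\rho/8$ somewhere in each parent.

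Thus $\Delta'$ has variation at least $\rho/16$ on the convex hull of each block. These hulls are disjoint, so there are at most $64\rho^{-1/2}$ complete blocks. ∎

### A.2 Proof of Theorem 1

Every cell of a pair is lost by at least one member of the pair. Since $p\in\mathcal F$, step (S4) gives
$$\|\tilde p_L-p\|_1\le2D_L(p)+1/n,\qquad H^2(\tilde p_H,p)\le2D_H(p)+1/n.\tag{5}$$

Fix $r\in\mathcal F$. All bounds below are uniform in $r$. By (3), a cell of $(p,r)$ of type $(\theta,\rho,\ell)$ contributes at most $\theta\rho\ell$ to $\|p-r\|_1$ and at most $4\theta\rho^2\ell$ to $H^2(p,r)$. Also $\sum\theta\ell\le4\int\max(p,r)\le8$ over all cells. Thus, for any collection of cells,
$$\sum\theta\rho\ell\le\Big(8\sum\theta\rho^2\ell\Big)^{1/2}.\tag{6}$$

**Step 1: two kinds of lost cells.** Fix a dyadic interval $I$ of length $\ell$ and powers of two $\theta$ and $\rho\le1$, with $p\le\theta$ on $I$. Write $m,\hat m,\tilde m$ for $m_I,\hat m_I,\tilde m_{I,\theta}$, all of which take values in $[0,1]$. Put $v=\pi/\hat\pi-1$. Since $\tilde m$ depends on the data only through the covariates,
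$$S_{I,\theta}-c_I=R_1+R_2+B,$$
where
$$R_1=\mathbb P_nm-c_I,\qquad R_2=S_{I,\theta}-\mathbb E(S_{I,\theta}\mid X_1,\dots,X_n),\qquad B=\mathbb P_n\{v(m-\tilde m)\}.$$

Let $E(I,\theta,\rho)$ be the event that $n\theta\rho^2\ell\le64$ or $\max(|R_1|,|R_2|)>\theta\rho\ell/64$. We claim that, for some $c=c(K)>0$,
$$P\{E(I,\theta,\rho)\}\lesssim\exp(-cn\theta\rho^2\ell).\tag{7}$$
This is trivial if $n\theta\rho^2\ell\le64$. Otherwise, Bernstein's inequality handles $R_1$, because $\mathbb Em^2\le c_I\le\theta\ell/2$. When $|R_1|\le\theta\rho\ell/64$, we have
$$\mathbb P_nm\le3\theta\ell/4.\tag{8}$$
Given covariates satisfying (8), the variables $A_i\{h_I(Y_i)-\tilde m(X_i)\}/\hat\pi(X_i)$ are independent and bounded by $K$. Their average second moment is at most $K^2\mathbb P_n(m+\tilde m)\le2K^2\theta\ell$. A conditional application of Bernstein's inequality handles $R_2$ and proves (7).

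Now let $I$ be a cell of type $(\theta,\rho,\ell)$ that $p$ loses. By (3),
$$|\hat c_{I,\theta}-c_I|\ge\tfrac12\Big|\int h_I(p-r)\Big|\ge\theta\rho\ell/16.$$
Call $I$ *noisy* if $E(I,\theta,\rho)$ occurs, and *biased* otherwise. Clipping does not increase the error, and on a biased cell rounding changes it by less than $\theta\rho\ell/64$. Every biased cell therefore satisfies (8) and
$$|B|\ge\theta\rho\ell/64.\tag{9}$$

**Step 2: noisy cells.** Let $N(\theta,\rho,\ell)$ count the dyadic intervals $I\subset[-\Lambda_\theta,\Lambda_\theta]$ of length $\ell$ for which $p\le\theta$ on $I$ and $E(I,\theta,\rho)$ occurs. By Lemma 1,
$$\sum_{\rm noisy}\theta\rho^2\ell\lesssim\Gamma:=\sum_{\theta,\rho,\ell}\theta\rho^2\ell\,\min\{\rho^{-1/2},N(\theta,\rho,\ell)\}.$$
The sum on the right is over powers of two with $\theta<2K$ and $\rho\le1$. It does not depend on $r$.

Replace the index $\ell$ by $t=\theta\rho^2\ell$, which is also a power of two. By (7), $\mathbb EN\lesssim\theta\Lambda_\theta\rho^2t^{-1}e^{-cnt}$. For $b>0$, splitting the sum at $\rho=b^{-2/5}$ shows that $\sum_\rho\min\{\rho^{-1/2},b\rho^2\}\lesssim b^{1/5}$. Hence
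$$\mathbb E\Gamma\lesssim\sum_{\theta<2K}(\theta\Lambda_\theta)^{1/5}\sum_tt^{4/5}e^{-cnt/5}\lesssim n^{-4/5}.\tag{10}$$

**Step 3: three bounds for biased cells.** Define
$$\varepsilon_n=\|v\|_n,\qquad \delta_n=\|d_1(\hat\phi(\cdot|X),\phi(\cdot|X))\|_n,\qquad W_I(x)=\int_I|\hat\phi(s|x)-\phi(s|x)|\,ds.$$
Integration by parts gives $|\hat m-m|\le2W_I/\ell$. Since the cells are disjoint, we have pointwise in $x$
$$\sum_Im_I\le1,\qquad \sum_I\tilde m_{I,\theta}\le\sum_I\hat m_I\le1,\qquad \sum_IW_I\le d_1(\hat\phi,\phi).\tag{11}$$

First, let $\omega_I=\mathbb P_n\{v^2(m+\tilde m)\}$. The Cauchy–Schwarz inequality and (8) give $B^2\le2\theta\ell\,\omega_I$. By (9), $\theta\rho^2\ell\lesssim\omega_I$. We have $\omega_I\le2K\ell\varepsilon_n^2$ by (M2) and the definition of $\tilde m$, and $\sum\omega_I\le2\varepsilon_n^2$ by (11). Therefore
$$\theta^{1/2}\rho\lesssim\varepsilon_n\ \text{ on every biased cell},\qquad \sum_{\rm biased}\theta\rho^2\ell\lesssim\varepsilon_n^2.\tag{12}$$

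Second, the Karush–Kuhn–Tucker conditions show that $\tilde m$ is the $L_2(\mathbb P_n)$ projection of $\hat m$ onto the convex set $\{z:0\le z\le K\ell,\ \mathbb P_nz\le\theta\ell\}$. This set contains $m$, by (M2) and (8). Hence $\|\tilde m-m\|_n\le\|\hat m-m\|_n$, and (9) gives $\theta\rho\ell^2\lesssim\varepsilon_n\|W_I\|_n$. Squaring and using (11),
$$\sum_{\rm biased}(\theta\rho\ell^2)^2\lesssim\varepsilon_n^2\delta_n^2.\tag{13}$$

Third, we claim that
$$\theta^{3/2}\rho\ell^2\lesssim\mathbb P_n\{(|v|+\varepsilon_n)W_I\}.$$
If $\tau=0$, then $|\tilde m-m|\le|\hat m-m|$ pointwise, and the claim follows from (9) and $\theta<2K$. If $\tau>0$, then $\mathbb P_n\hat m\ge\theta\ell$. By (8), $\theta\ell/4\le\mathbb P_n(\hat m-m)\le2\mathbb P_nW_I/\ell$, so $\theta\ell^2\le8\mathbb P_nW_I$. Multiplying by the first bound in (12) proves the claim. Summing and using (11),
$$\sum_{\rm biased}\theta^{3/2}\rho\ell^2\lesssim\varepsilon_n\delta_n.\tag{14}$$

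**Step 4: summation over biased cells.** Let $T_{\theta,\rho}$ be the total length of the biased cells with given $\theta$ and $\rho$. For $w>0$, Lemma 1 shows that those with $\ell\le w$ have total length $\lesssim\rho^{-1/2}w$. For the others, use $\ell\le\ell^2/w$ with (14), or $\ell\le\ell^4/w^3$ with (13). This gives
$$T_{\theta,\rho}\lesssim\rho^{-1/2}w+\min\left\{\frac{\varepsilon_n\delta_n}{\theta^{3/2}\rho w},\ \frac{\varepsilon_n^2\delta_n^2}{\theta^2\rho^2w^3}\right\}.$$
Optimizing over $w$ in each case,
$$T_{\theta,\rho}\lesssim(\varepsilon_n\delta_n)^{1/2}\min\{(\theta\rho)^{-3/4},\ \theta^{-1/2}\rho^{-7/8}\}.$$

By (12), only pairs with $\theta^{1/2}\rho\lesssim\varepsilon_n$ occur. Using the first term of the minimum and summing first over $\rho$ gives
$$\sum_{\rm biased}\theta\rho\ell\lesssim(\varepsilon_n\delta_n)^{1/2}\sum_{\theta<2K}\theta^{1/4}(\varepsilon_n\theta^{-1/2})^{1/4}\lesssim\varepsilon_n^{3/4}\delta_n^{1/2}.\tag{15}$$
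Using the second term and summing first over $\theta$ gives
$$\sum_{\rm biased}\theta\rho^2\ell\lesssim(\varepsilon_n\delta_n)^{1/2}\sum_{\rho\le1}\rho^{9/8}\,\frac{\varepsilon_n}{\rho}\lesssim\varepsilon_n^{3/2}\delta_n^{1/2}.\tag{16}$$

**Step 5: conclusion.** Combine Step 2 with (6), (12), (15) and (16), and take the supremum over $r$:
$$D_L(p)\lesssim\Gamma^{1/2}+\min\{\varepsilon_n,\varepsilon_n^{3/4}\delta_n^{1/2}\},\qquad D_H(p)\lesssim\Gamma+\min\{\varepsilon_n^2,\varepsilon_n^{3/2}\delta_n^{1/2}\}.$$
We have $\mathbb E\varepsilon_n^2\le K^2\varepsilon^2$ and $\mathbb E\delta_n^2\le\delta^2$. The theorem follows from Hölder's inequality, (5) and (10). ∎

For the weighted loss, (3) gives $e^{\lambda|s|}\le(4K/\theta)^{1/9}$ on a cell, so $\theta\rho\ell$ is replaced by $\theta^{8/9}\rho\ell$. Inequality (6) holds up to a constant, because $\sum\theta^{7/9}\ell\le\sum_\theta2\Lambda_\theta\theta^{7/9}\lesssim1$. The series in (15) becomes $\sum_{\theta<2K}\theta^{1/8-1/9}$, which is still finite.

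### A.3 Proof of Theorem 2

The upper bounds are Theorem 1. All the lower bounds use one construction.

**The baseline distribution.** Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$, $\psi(1/2)>0$, $|\psi|\le1/4$ and $|\psi''|\le1/4$. Put $g(t)=1-t/4-t^2/4$.

Given $\mu\in(0,1/2]$ and $T\in(0,1/4]$, let $L=\log(1/\mu)$, $J=[L,L+T]$ and
$$\bar p(s)=c\,e^{-s}1(0\le s<L)+c\,\mu\,g\{(s-L)/T\}1(s\in J).$$
The normalizing constant $c$ lies in $[1,2]$. This density is continuous at $L$ and concave on $J$. Its logarithmic slope changes at $L$ from $-1$ to $-1/(4T)\le-1$, so it is log-concave.

Let $X$ be uniform on $[0,1]$, with any further coordinates constant, and let $G=[0,\mu)$. For $s\in J$, set $\bar\eta(s|x)=\mu^{-1}\bar p(s)1(x\in G)$. On $[0,L)$, let $\bar\eta(\cdot|x)$ be the multiple of $e^{-s}$ that makes its total mass one, and set it to zero elsewhere. Then $\bar\eta\le2$ and $\mathbb E\bar\eta(\cdot|X)=\bar p$. Also $\bar\eta(s|x)\ge1/2$ for $s\in J$ and $x\in G$.

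Let $\bar P$ have propensity score $1/2$ and conditional density $\bar\eta$. Take $\hat\pi$ and $\hat\phi$ to be the nuisance functions of $\bar P$. Untreated outcomes are uniform on $[0,1]$, independently of $X$, under all distributions below.

For an integer $k\ge1$, let $\psi_j(s)=\psi\{k(s-L)/T-j+1\}$ for $j=1,\dots,k$. These functions have integral zero and are supported in disjoint subintervals of $J$ of length $T/k$. For $b\in[-1,1]^k$, write $\Psi_b=\sum_jb_j\psi_j$. We use two facts.

- **(a)** For $x\in G$, the function $\bar\eta(\cdot|x)+\Psi_b$ is a density, is at most 3, and is at least $1/4$ on $J$. Its Wasserstein distance from $\bar\eta(\cdot|x)$ is at most $(T/k)^2\sum_j|b_j|$.
- **(b)** If $\max_j|b_j|\le k^{-2}$, then $\bar p+\mu\Psi_b\in\mathcal F$. Indeed, its second derivative on $J$ lies in $\mu T^{-2}[-5/4,-1/4]$, it equals $\bar p$ near the ends of $J$, and it is at most $3e^{-s}$.

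**The sampling term.** Take $\mu=1/2$, $T=1/4$ and $k=\lceil n^{1/5}\rceil$. For $b\in\{-k^{-2},k^{-2}\}^k$, add $\Psi_b$ to $\bar\eta$ on $G$ and keep $\pi=1/2$. The Wasserstein error is at most $k^{-3}\le\delta$, so these triples lie in $\mathcal M(\varepsilon,\delta)$.

Changing one sign changes $p$ by an amount of order $k^{-3}$ in $L_1$, on the support of one $\psi_j$. By (a), it changes the law of one observation by at most $\int(2k^{-2}\psi_j)^2\le1/(16n)$ in squared Hellinger distance. The two laws of the sample are thus within $1/4$ in total variation. Assouad's lemma gives $L_1$ risk $\gtrsim k^{-2}\gtrsim n^{-2/5}$. The same bound holds for $H$, because $\|q-r\|_1\le2H(q,r)$.

**The nuisance terms.** We hide confounding with random signs, following Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and the structure-agnostic papers cited in Section 1.

**Lemma 2.** *Suppose that $b\in[0,1]^k$ and $\gamma\in(0,1/2]$ satisfy*
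$$\gamma\max_jb_j\le k^{-2},\qquad \gamma\sqrt\mu\le\varepsilon,\qquad \sqrt\mu\,(T/k)^2\sum_jb_j\le\delta.$$
*Then, for any pseudometric $D$, the minimax risk over $\mathcal M(\varepsilon,\delta)$ is at least $\frac12D(\bar p,\bar p+\mu\gamma\Psi_b/2)$.*

*Proof.* Divide $G$ into $N$ equal intervals. For $\xi\in\{-1,1\}^N$, let $\sigma_\xi$ equal $\xi_i$ on the left half of the $i$th interval and $-\xi_i$ on its right half. Define $P_\xi$ to agree with $\bar P$ off $G$, and on $G$ to have
$$\pi_\xi=\frac{1-\gamma\sigma_\xi}2,\qquad \eta_\xi=\bar\eta+\frac{\sigma_\xi+\gamma}2\,\Psi_b.$$
Every $P_\xi$ has counterfactual density $\bar p+\mu\gamma\Psi_b/2$. By (a), (b) and the hypotheses, $(P_\xi,\hat\pi,\hat\phi)\in\mathcal M(\varepsilon,\delta)$.

Now draw $\xi$ uniformly. The average of $(1-\gamma\sigma)(\sigma+\gamma)$ over $\sigma=\pm1$ is zero. Hence, at each $x$, the average of $\pi_\xi$ is $1/2$ and the average of $\pi_\xi\eta_\xi$ is $\bar\eta/2$.

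If no two covariates fall in the same one of the $N$ intervals, their signs are independent. The mixture then has the same conditional law given the covariates as $\bar P^n$. The mixture is therefore within $n^2/N$ of $\bar P^n$ in total variation. By the triangle inequality, the two risks sum to at least $(1-n^2/N)D(\bar p,\bar p+\mu\gamma\Psi_b/2)$. Let $N\to\infty$. ∎

We may assume that $\varepsilon>0$. Take all $b_j=1$. Both densities in Lemma 2 are of order $\mu$ on $J$. Their $L_1$ distance is thus of order $\mu\gamma T$, and their Hellinger distance is of order $\gamma(\mu T)^{1/2}$.

For the $L_1$ bound, choose
$$\mu=1/2,\qquad\gamma=\varepsilon,\qquad k=\lfloor\varepsilon^{-1/2}\rfloor,\qquad T=\min\{1/4,(k\delta)^{1/2}\}.$$
The hypotheses of Lemma 2 hold, and $\mu\gamma T\asymp\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/2}\}$.

For the Hellinger bound, choose
$$\mu=\varepsilon^2,\qquad\gamma=1/2,\qquad k=1,\qquad T=\min\{1/4,(\delta/\varepsilon)^{1/2}\}.$$
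The hypotheses hold again, and $\gamma(\mu T)^{1/2}\asymp\min\{\varepsilon,\varepsilon^{3/4}\delta^{1/4}\}$. Taking the larger of the sampling and nuisance bounds proves the theorem. ∎

For the final claim of Section 5.1, choose $\mu=\min\{\varepsilon,\delta\}^2$, $\gamma=1/2$, $k=1$ and $T=1/4$. Then $\sup_s|\eta_\xi(s|x)-\bar\eta(s|x)|\le1(x\in G)$, whose $L_2$ norm is at most $\delta$. The Hellinger separation is of order $\sqrt\mu$.

### A.4 Proof of Proposition 1

Take $\mu=1/2$, $T=1/4$ and $\gamma=\varepsilon$ in Lemma 2, so that $s_0$ is the midpoint of $J$. Let $k$ be odd, and let $b$ vanish except for its middle entry $b_*$. By the calculations in (a) and (b), all triples in the proof of Lemma 2 belong to $\mathcal M_0(\varepsilon,\delta)$. The two values of $p(s_0)$ differ by $\varepsilon b_*\psi(1/2)/4$.

For the first bound, take $b_*=\frac13\min\{1,(\delta/\varepsilon)^{1/2}\}$. Let $k$ be the largest odd integer with $\varepsilon b_*\le k^{-2}$. Then $k^{-2}\le9\varepsilon b_*$, so $b_*k^{-2}\le\delta$ and the lemma applies.

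For the second bound, take $k=1$ and $b_*=\delta$. The lemma applies, and $\sup|\eta_\xi-\bar\eta|\le\delta$. ∎

### A.5 Proof of Theorem 3

Let $X$, $A$ and $Y$ be independent, with $X$ and $Y$ uniform on $[0,1]$ and $P(A=1)=1/2$. Write $F$ for the uniform CDF. Put $t=\sqrt\delta$ and $u(s)=(t-|s|)_+$. Let $\sigma(x)=1$ for $x<1/2$ and $\sigma(x)=-1$ otherwise. Define
$$\hat\pi(x)=\frac1{2\{1+\varepsilon\sigma(x)\}},\qquad \hat\phi(s|x)=F(s)+u(s)1(x<1/2).$$
The function $F+u$ is the CDF of the uniform law on $[-t,0]\cup[t,1]$, and $\int u=\delta$. Also $|\hat\pi-1/2|\le\varepsilon$. The triple therefore belongs to $\mathcal M(\varepsilon,\delta)$.

The one-step estimator is
$$\hat F(s)=F(s)+\mathbb P_n\left[\frac A{\hat\pi}\{1(Y\le s)-F(s)\}\right]-Vu(s),\qquad V=\mathbb P_n\left[\Big(\frac A{\hat\pi}-1\Big)1(X<1/2)\right].\tag{17}$$
Put $\kappa=\varepsilon+n^{-1/2}$ and $s_*=\kappa t/200\le t/2$.

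The summands of $V$ are bounded by $3/2$, have mean $\varepsilon/2$ and have variance at least $1/2$. A standard normal variable exceeds $\sqrt2/4$ with probability greater than $0.36$. The Berry–Esseen theorem therefore gives $P(V\ge\kappa/4)\ge1/3$ for all large $n$, uniformly in $\varepsilon$. The variable $Q=\mathbb P_n\{A1(Y\le s_*)/\hat\pi\}$ has mean $s_*$, so $P(Q>24s_*)\le1/24$.

Suppose that $V\ge\kappa/4$ and $Q\le24s_*$. For $s<0$, (17) gives $\hat F(s)=-Vu(s)\le0$. For $0\le s\le s_*$,
$$\hat F(s)\le s_*+Q-Vt/2\le25s_*-\kappa t/8=0.$$
The clipped values thus vanish at all grid points up to $s_*$. Isotonic regression of a nonnegative sequence preserves an initial run of zeros. Hence the corrected distribution puts no mass on $(-\infty,s_*]$, provided that the last grid point exceeds $1/2$.

By (17), $\sup|\hat F-F|\le1/8+O_P(n^{-1/2})$, uniformly in $\varepsilon$ and $\delta$. Clipping and isotonization do not increase the maximal error on the grid. With probability tending to one, the last grid point exceeds $1/2$ and the corrected distribution is not a point mass.

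The log-concave projection of a nondegenerate distribution with finite mean exists and vanishes outside the convex hull of its support (Dümbgen, Samworth and Schuhmacher, 2011, Theorem 2.2). Therefore, with probability at least $1/3-1/24-o(1)$, which exceeds $1/4$ for large $n$, the estimator $\hat p_{\rm HWD}$ vanishes on $[0,s_*]$. On this event, $H^2(\hat p_{\rm HWD},p)\ge s_*$. ∎
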